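# THE RADEMACHER COMPLEXITY OF DROPOUT NETWORKS: SHARP DEPENDENCE ON THE RETAIN RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the Rademacher complexity of a deep dropout network depends on its neuron-wise retain rates. Zhai & Wang (2018) gave an upper bound on this complexity and used it to learn the rates. We show that, on every sample and for every architecture, the complexity of each output lies between $1/2$ and $10$ times an explicit quantity. In this quantity, hidden rates enter through $\|\theta\|_q$ instead of $\|\theta\|_1^{1/q}$, and each input rate rescales its own feature. The resulting bound on the cross-entropy loss never exceeds the earlier one, and the change of norm alone can gain a factor exponential in the depth. We also reduce the dependence on the number of classes from $k$ to the optimal $\sqrt k$, up to logarithms that do not involve the sample size.

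## 1 INTRODUCTION

Dropout (Srivastava et al., 2014) regularizes a network by keeping each neuron only with some probability, called its retain rate. Zhai & Wang (2018) proposed to learn these rates by penalizing a bound on the Rademacher complexity. They consider an $L$-layer ReLU network with $d$ inputs, $k$ classes and rate vectors $\theta^0,\dots,\theta^{L-1}$. Each neuron of layer $l$ has incoming weights of $p$-norm at most $B^l$, and $1/p+1/q=1$. On a sample with data matrix $X\in\mathbb R^{n\times d}$, their Theorem 3.1 states

$$R_{\mathbb S}(\mathsf{loss}\circ f^L)\le k2^L\sqrt{\frac{2\log(2d)}n}\,\|X\|_{\max}\prod_{l=1}^LB^l\|\theta^{l-1}\|_1^{1/q}.\tag{1}$$

However, an upper bound is a reliable penalty only if it responds to the rates as the true complexity does. For $p<\infty$, (1) does not. It also grows exponentially with $L$ and linearly with $k$, and it treats all input features alike.

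In this paper we replace (1) by a two-sided estimate. First, for any fixed number of classes, we identify the complexity up to constants on every sample, uniformly in the depth, widths, rates and $p$. Second, we prove a bound of order $\sqrt{k/n}$ whose logarithmic factors are free of $n$, together with a lower bound for every architecture. Third, we determine the cost of learning the rates from the sample, which (1) does not cover.

Section 2 reviews earlier bounds, and Section 3 states our results. Section 4 compares them with (1) on concrete architectures, and Section 5 concludes. The proofs are in the appendix.

## 2 RELATED WORKS

Several works bound the capacity of dropout models. Wan et al. (2013) treat DropConnect, and Gao & Zhou (2016) treat deep networks with a common rate and a separate mask for each example. Arora et al. (2020) and Wei et al. (2020) study the data-dependent regularizers that dropout induces. The closest work is Zhai & Wang (2018), whose model and assumptions we keep.

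Another line of work concerns networks without dropout. Peeling off one layer at a time (Bartlett & Mendelson, 2002; Neyshabur et al., 2015) produces the factor $2^L$. For $p=1$, Golowich et al. (2018) reduced $2^L\sqrt{\log d}$ to $\sqrt{L+\log d}$, and Barron & Klusowski (2019) proved the corresponding path-norm bound. Sellke (2023) and Shamir (2026) obtain size-independent bounds under joint Frobenius and operator norm constraints. Like their arguments, our auxiliary Lemma 6.1 charges the cost of a layer to a loss of norm.

Averaging the path-norm bound over masks would give the norms $\|\theta^l\|_q$, but with the factor $\sqrt{L+\log d}$. Even a depth-free path-norm bound would keep $\sqrt{\log d}$ and miss the interaction between rates and features (see Corollary 3.3). We therefore use a different norm for each input mask. We combine the masks using the max-stability of exponential variables, a device known from sketching (Andoni, 2017).

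For many classes, the contraction inequality of Maurer (2016) costs a factor $k$. Covering arguments (Lei et al., 2019; Foster & Rakhlin, 2019) give $\sqrt k$ times a power of $\log n$, namely $\log^{3/2+\delta}n$ in the latter paper. We follow the route through the fat-shattering dimension used there and by Srebro et al. (2010). Our addition is a local contraction property of the softmax, which removes $n$ from the logarithms.

## 3 RADEMACHER COMPLEXITY OF DROPOUT NETWORKS

Let $\mathbb S=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\mathbb R^d$, $y_i\in\{1,\dots,k\}$ and $k\ge2$. The matrix $X$ has rows $x_i$ and columns $X_j$, and $\|X\|_{\max}=\max_{ij}|X_{ij}|$. The layer widths are $k^0=d,k^1,\dots,k^L=k$. Fix $p\in[1,\infty]$ with conjugate exponent $q$. Every column $W^l_j$ of $W^l\in\mathbb R^{k^{l-1}\times k^l}$ satisfies $\|W^l_j\|_p\le B^l$, where $B^l>0$.

The masks $r^l_j\sim\mathrm{Bernoulli}(\theta^l_j)$ are independent. With $\phi(t)=\max(t,0)$ and $\odot$ the entrywise product, put

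$$f^1=(r^0\odot x)W^1,\qquad f^l=\big(r^{l-1}\odot\phi(f^{l-1})\big)W^l.$$

The output of the network is the mask average $f^L(x;W,\theta)=\mathbb E_rf^L(x;W,r)$. The loss is

$$\mathsf{loss}(z,y)=\mathrm{lse}(z)-z_y,\qquad \mathrm{lse}(z)=\log\sum_ce^{z_c}.$$

### 3.1 EMPIRICAL RADEMACHER COMPLEXITY

**Definition.** For $A\subset\mathbb R^n$ and $\sigma$ uniform on $\{\pm1\}^n$, let $\mathcal R(A)=\mathbb E\sup_{a\in A}\langle\sigma,a\rangle$ and $R_{\mathbb S}(A)=\mathcal R(A)/n$.

We identify a function with its vector of values on the sample. Let $\mathbb F$ be the class computed by one output coordinate as $W$ varies; it is the same for every coordinate. Let $\mathsf{loss}\circ f^L$ be the class of losses.

**Theorem 3.1.** *Put $c_L=\min(2^{L-1},10)$ and*

$$P=B^1\prod_{l=2}^LB^l\|\theta^{l-1}\|_q,\qquad \mathcal C_{\mathbb S}=\frac Pn\,\mathbb E_\sigma\Big\|\theta^0\odot\sum_{i=1}^n\sigma_ix_i\Big\|_q.$$

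*For every sample, architecture, choice of rates and $p\in[1,\infty]$,*

$$\tfrac12\,\mathcal C_{\mathbb S}\le R_{\mathbb S}(\mathbb F)\le c_L\,\mathcal C_{\mathbb S},\qquad \tfrac13\,\mathcal C_{\mathbb S}\le R_{\mathbb S}(\mathsf{loss}\circ f^L)\le2kc_L\,\mathcal C_{\mathbb S}.$$

The proof is in Section 6.1. To compare with (1), define

$$\Lambda=\|X\|_{\max}\prod_{l=1}^LB^l\|\theta^{l-1}\|_q,\qquad q_d=\min\{q,\,2\log(2d)\}.$$

For finite $q$, Khintchine's and Jensen's inequalities give

$$\frac P{\sqrt2\,n}\big\|(\theta^0_j\|X_j\|_2)_j\big\|_q\le\mathcal C_{\mathbb S}\le\frac{\sqrt q\,P}n\big\|(\theta^0_j\|X_j\|_2)_j\big\|_q.\tag{2}$$

For any $q$ we may instead use $\|\theta^0\odot\xi\|_q\le\|\theta^0\|_q\|\xi\|_\infty$ and Massart's lemma. Together these give

$$\mathcal C_{\mathbb S}\le\Lambda\sqrt{q_d/n}.\tag{3}$$

Since $\|\theta\|_q\le\|\theta\|_1^{1/q}$ and $2c_L\le2^L$, Theorem 3.1 implies (1). It improves on (1) in four respects:

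i: *Retain rates.* If all rates equal $\vartheta$, the change of norm gains a factor $\vartheta^{L/p}$. The lower bound shows that only constant factors remain.

ii: *Features.* By (2), the rate of a feature is weighted by the size of that feature on the sample.

iii: *Dimension.* For every fixed $p>1$, the factor $\sqrt{\log d}$ disappears.

iv: *Depth.* The factor $2^L$ is replaced by at most $20$.

### 3.2 MANY CLASSES

The two bounds on the loss in Theorem 3.1 differ by a factor of order $k$. In the worst case over samples, the correct power is $\sqrt k$.

**Theorem 3.2.** *Let $\Gamma=10\Lambda\sqrt{q_d}$. For each $\delta\in(0,1/2)$ there is a constant $C_\delta$, depending only on $\delta$, such that every sample satisfies*

$$R_{\mathbb S}(\mathsf{loss}\circ f^L)\le C_\delta\,\Gamma\sqrt{\frac kn}\,\log(2+\Gamma)\log^{1/2+\delta}(k+\Gamma),\tag{4}$$

$$R_{\mathbb S}(\mathsf{loss}\circ f^L)\le\Gamma\,\frac{\sqrt k+e^{2\Lambda}}{\sqrt n}.\tag{5}$$

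*Conversely, for every architecture, choice of rates, $p$, $n$ and prescribed $\|X\|_{\max}$, some sample satisfies*

$$R_{\mathbb S}(\mathsf{loss}\circ f^L)\ge\tfrac14\Lambda\min\{1,\sqrt{k/n}\}.$$

The proof is in Section 6.2. For fixed $p>1$ and $n\ge k$, the worst-case complexity is therefore $\Lambda\sqrt{k/n}$ up to logarithms of $k$ and $\Lambda$. When $\Lambda\le\frac14\log k$, it has exactly this order.

### 3.3 LEARNED RETAIN RATES

A method that optimizes $\theta$ needs a bound that is uniform in $\theta$. Hidden rates and input rates behave differently here.

**Corollary 3.3.** *(a) Fix $\theta^0$, and let the hidden rates and the bounds $B^l$ vary subject to $P\le P_0$. Theorem 3.1 holds for the union of these classes, with $P_0$ in place of $P$.*

*(b) Let $\theta^0$ vary as well, subject only to $\prod_lB^l\|\theta^{l-1}\|_q\le\Pi$. The union $\mathbb F_\Pi$ of the output classes satisfies*

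$$\frac\Pi{2n}\,\mathbb E\|X^\top\sigma\|_\infty\le R_{\mathbb S}(\mathbb F_\Pi)\le\frac{c_L\Pi}n\,\mathbb E\|X^\top\sigma\|_\infty.$$

Thus learning the hidden rates costs at most a constant factor. Learning the input rates freely brings back the maximum over features, and with it the worst-case factor $\sqrt{\log d}$. The penalty that matches (b) is

$$\mathsf{Reg}(W,\theta)=\prod_{l=1}^L\|\theta^{l-1}\|_q\max_j\|W^l_j\|_p.$$

## 4 COMPARISON ON CONCRETE ARCHITECTURES

We take $d=784$, input rate $0.8$ and hidden rate $0.5$, the initial MNIST setting of Zhai & Wang (2018). Table 1 divides the bound (1) by our bound $2kc_L\Lambda\sqrt{q_d/n}$. The ratio does not depend on the hidden widths, and it uses neither the feature sizes nor Theorem 3.2. The entries are evaluations of formulas; no networks were trained.

| Depth | $p=\infty$ | $p=2$ | $p=1$ |
|---|---|---|---|
| $L=2$ | 3.8 | 4.3 | 2.5 |
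| $L=4$ | 3.8 | 8.6 | 10 |
| $L=10$ | $2.0\times10^2$ | $3.5\times10^3$ | $3.3\times10^4$ |

Table 1: Factor by which (1) exceeds the new upper bound.

## 5 CONCLUSION

Up to universal constants, each output of a dropout network has the complexity of a linear model whose features are rescaled by the input rates. Each hidden layer multiplies this complexity by its weight bound and by the $q$-norm of its rates.

We have not determined the exact logarithmic factors in (4), nor the joint dependence on $k$ and $d$ when $p=1$. Whether the sharper penalty improves training is an empirical question that we leave open.

## 6 APPENDIX

We use the following standard facts (Boucheron et al., 2013; for contraction with offsets, Meir & Zhang, 2003).

* **Contraction.** If each $\psi_i$ is 1-Lipschitz, then over any set of pairs $(u,a)\in\mathbb R^n\times\mathbb R$ we have $\mathbb E\sup[\sum_i\sigma_i\psi_i(u_i)+a]\le\mathbb E\sup[\langle\sigma,u\rangle+a]$.
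* **Khintchine.** $\|u\|_2/\sqrt2\le\|\langle\sigma,u\rangle\|_{L_q}\le\sqrt q\,\|u\|_2$ for $1\le q<\infty$.
* **Massart.** A set of $N$ vectors of Euclidean norm at most $\rho$ has $\mathcal R\le\rho\sqrt{2\log N}$.
* **Unions.** Suppose the vectors of $A_t$ have entries in $[-b,b]$ and vanish outside a set of at most $m$ coordinates that depends only on $t$. The bounded differences inequality gives
$$\mathcal R\Big(\bigcup_{t\le N}A_t\Big)\le\max_t\mathcal R(A_t)+b\sqrt{2m\log N}.\tag{6}$$

### 6.1 PROOF OF THEOREM 3.1

For a bounded symmetric set $T\subset\mathbb R^n$ containing $0$, define

$$K_1(T)=T,\qquad K_{l+1}(T)=\Big\{\sum_j\alpha_j\phi(g_j):g_j\in K_l(T),\ \sum_j|\alpha_j|\le1\Big\},$$

where the sums are finite. We first bound the complexity of these sets, and then average over masks.

**Lemma 6.1.** $\mathcal R(K_L(T))\le c_L\mathcal R(T)$.

*Proof.* Write $K_l=K_l(T)$. Since $0\in\phi(K_l)$, contraction gives

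$$\mathcal R(K_{l+1})=\mathbb E\sup_{h\in\phi(K_l)}|\langle\sigma,h\rangle|\le2\mathcal R(K_l).$$

This proves the bound with $2^{L-1}$. For the constant $10$, assume $\rho=\sup_{t\in T}\|t\|_2>0$, and set

$$\kappa=\sqrt2\rho,\qquad\lambda=\tfrac32\kappa,\qquad M=\mathcal R(T)+4\kappa.$$

By Khintchine's inequality, $\kappa\le2\mathcal R(T)$.

*Step 1: sets with offsets.* Consider sets $A$ of pairs $(u,a)$ with $u\ge0$, $\|u\|_2\le\rho$ and $a$ bounded above. Put

$$Z_A(\sigma)=\sup_{(u,a)\in A}[\langle\sigma,u\rangle+a],\qquad Y(A)=\mathbb EZ_A.$$

Resampling $\sigma_i$ decreases $Z_A$ by at most $|\sigma_i-\sigma_i'|u_i^*$, where $u^*$ comes from a maximizer in the closure of $A$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z_A\le\kappa^2$. Applying $\max(s,t)=\frac12(s+t+|s-t|)$ to the centered variables, we get

$$Y(A\cup A')\le\max\{Y(A),Y(A')\}+\kappa.\tag{7}$$

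If $Z_{A'}$ is constant, $\kappa$ can be replaced by $\kappa/2$.

Let $\operatorname{co}A$ be the set obtained from $A$ by taking convex combinations and lowering offsets. This does not change $Z_A$. Define increasing sets

$$Q_1=\operatorname{co}\{(\phi(t),-M):t\in T\},$$
$$Q_{l+1}=\operatorname{co}\{(\phi(u-sv),\,a+sb):(u,a),(v,b)\in Q_l,\ s\ge0\}.$$

They are of the type just considered, because $0\le\phi(u-sv)\le u$ and all offsets are negative.

*Step 2: every $h\in\phi(K_l)$ equals $\beta u$ for some $0<\beta\le1$ and $(u,-M/\beta)\in Q_l$.* This is clear if $l=1$ or $h=0$. Let $h=\phi(\sum_j\alpha_j\beta_ju_j)\ne0$, where $(u_j,-M/\beta_j)\in Q_l$ and $\sum_j|\alpha_j|\le1$. Put

$$\beta=\sum_{\alpha_j>0}\alpha_j\beta_j,\qquad\beta'=\sum_{\alpha_j<0}|\alpha_j|\beta_j.$$

By convexity, the positive terms sum to $\beta u$ with $(u,-M\sum_{\alpha_j>0}\alpha_j/\beta)\in Q_l$. The negative terms, if there are any, sum to $-\beta'v$ with $(v,-M\sum_{\alpha_j<0}|\alpha_j|/\beta')\in Q_l$. Taking $s=\beta'/\beta$ gives $(h/\beta,-M\sum_j|\alpha_j|/\beta)\in Q_{l+1}$. Lowering the offset completes the induction.

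*Step 3: $Y(Q_l)\le-\lambda$ for all $l$.* Contraction gives $Y(Q_1)\le-4\kappa$. Assume the claim for $l$, and let $V=Q_l\cup\{(0,-\lambda)\}$. Then $Y(V)\le-\lambda+\kappa/2=-\kappa$. For an integer $N\ge1$, define

$$\mathcal D(A)=\operatorname{co}\{(\phi(u-v/N),\,a+b/N):(u,a)\in A,\ (v,b)\in V\}.$$

By contraction, $Y(\mathcal D(A))\le Y(A)-\kappa/N$. Let $A_0=Q_1+(0,\lambda)$, so that $Y(A_0)\le-\lambda-\kappa$. For $j\ge1$, set

$$A_j=\begin{cases}\operatorname{co}(\mathcal D(A_{j-1})\cup A_0)&\text{if }N\text{ divides }j,\\ \mathcal D(A_{j-1})&\text{otherwise.}\end{cases}$$

A block of $N$ applications of $\mathcal D$ lowers $Y$ by at least $\kappa$, and the union that follows costs at most $\kappa$ by (7). Hence $Y(A_j)\le-\lambda$ for all $j$.

Every $A_j$ contains $Q_1$. Indeed, fewer than $N$ steps have passed since $A_0$ was last inserted, and choosing $(v,b)=(0,-\lambda)$ in those steps lowers offsets by less than $\lambda$.

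Let $A^{(N)}$ consist of the pairs that lie in all but finitely many $A_j$. Each finite subset of it lies in a single $A_j$, and $\sigma$ takes finitely many values, so $Y(A^{(N)})\le-\lambda$. The set $A^{(N)}$ contains $Q_1$ and is closed under $\operatorname{co}$ and $\mathcal D$. For $v\ge0$ and $s,s'\ge0$ we have $\phi(\phi(u-sv)-s'v)=\phi(u-(s+s')v)$. So $A^{(N)}$ is closed under the operation

$$(u,a)\mapsto(\phi(u-sv),\,a+sb),\qquad(v,b)\in Q_l,\tag{8}$$

whenever $Ns$ is a nonnegative integer.

Any point of $Q_{l+1}$ is obtained from $Q_1$ by finitely many convex combinations, lowerings and operations (8) with real $s\ge0$. Round each $s$ to a multiple of $1/N$, keeping the pairs $(v,b)$ fixed. This gives points of $A^{(N)}$ that converge to the given point as $N\to\infty$. Applying this to finite subsets of $Q_{l+1}$ proves $Y(Q_{l+1})\le-\lambda$.

*Step 4: conclusion.* By Step 2, $\langle\sigma,h\rangle\le M+Z_{Q_l}(\sigma)_+$ for every $h\in\phi(K_l)$. By Step 3 and the inequality $(t-\lambda)_+\le t^2/(4\lambda)$, we have $\mathbb E(Z_{Q_l})_+\le\kappa^2/(4\lambda)=\kappa/6$. Using both $\sigma$ and $-\sigma$,

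$$\mathcal R(K_{l+1})\le M+\kappa/3\le\tfrac{29}3\mathcal R(T).\qquad\square$$

The next lemma shows that this comparison survives, with the same constant, inside an $L_q$ average over masks.

**Lemma 6.2.** *Let $\nu$ be a probability distribution with positive masses $\nu_r$ on a finite set. Let each $T_r$ be bounded and symmetric and contain $0$. Put $z_r=\sup_{t\in T_r}\langle\sigma,t\rangle$ and $Z_r=\sup_{g\in K_L(T_r)}\langle\sigma,g\rangle$. Then, for $1\le q\le\infty$,*

$$\mathbb E_\sigma\|Z\|_{L_q(\nu)}\le c_L\,\mathbb E_\sigma\|z\|_{L_q(\nu)}.$$

*Proof.* For $q=1$, apply Lemma 6.1 to each $T_r$. For any positive numbers $\gamma_r$, positive homogeneity gives $\bigcup_r\gamma_rK_L(T_r)\subset K_L(\bigcup_r\gamma_rT_r)$. Hence

$$\mathbb E_\sigma\max_r\gamma_rZ_r\le c_L\,\mathbb E_\sigma\max_r\gamma_rz_r.\tag{9}$$

Taking $\gamma_r=1$ settles $q=\infty$.

For $1<q<\infty$, take $\gamma_r=(\nu_r/E_r)^{1/q}$, where the $E_r$ are independent copies of a standard exponential variable $E$. For a nonzero vector $a\ge0$, the variable $\min_rE_r/(\nu_ra_r^q)$ is exponential with rate $\sum_r\nu_ra_r^q$. Thus

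$$\mathbb E_\gamma\max_r\gamma_ra_r=\|a\|_{L_q(\nu)}\,\mathbb E[E^{-1/q}].$$

The last factor is finite and positive. Average (9) over $\gamma$ and cancel it. $\square$

*Proof of Theorem 3.1.*

**Upper bound for $\mathbb F$.** Discard the input coordinates with $\theta^0_j=0$, which affect neither side. Let $\nu$ be the law of the input mask $r^0$, restricted to its support. Powers of vectors are entrywise. For all $s\in[1,\infty]$ and $a\in\mathbb R^d$,

$$\big\|\,\|r\odot a\|_s\big\|_{L_s(\nu)}=\|(\theta^0)^{1/s}\odot a\|_s.\tag{10}$$

For an input mask $r$, define

$$m_w(r)=\|r\odot(\theta^0)^{-1/p}\odot w\|_p,\qquad T_r=\{X(r\odot w):m_w(r)\le1\}.$$

By duality, $z_r=\|r\odot(\theta^0)^{1/p}\odot X^\top\sigma\|_q$. Two applications of (10) give

$$\|m_w\|_{L_p(\nu)}=\|w\|_p,\qquad\|z\|_{L_q(\nu)}=\|\theta^0\odot X^\top\sigma\|_q.\tag{11}$$

Now fix $W$, and define random masses

$$m^1_j=m_{W^1_j}(r^0),\qquad m^l_j=\sum_t|W^l_{tj}|\,r^{l-1}_t\,m^{l-1}_t.$$

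By induction and homogeneity of $\phi$, every realization of the masks satisfies $f^l_j(\cdot;W,r)\in m^l_jK_l(T_{r^0})$.

Let $\bar m^l_j=\mathbb E[m^l_j\mid r^0]$. For $l\ge2$, the mask $r^{l-1}$ is independent of $(r^0,m^{l-1})$, so

$$\bar m^l_j=\sum_t|W^l_{tj}|\,\theta^{l-1}_t\,\bar m^{l-1}_t.$$

Minkowski's and Hölder's inequalities yield

$$\|\bar m^l_j\|_{L_p(\nu)}\le B^l\|\theta^{l-1}\|_q\max_t\|\bar m^{l-1}_t\|_{L_p(\nu)}.$$

With (11), this gives $\|\bar m^L_1\|_{L_p(\nu)}\le P$. Hölder's inequality over the input mask now gives

$$\langle\sigma,f^L_1(\cdot;W,\theta)\rangle\le\mathbb E_{r^0}[\bar m^L_1Z_{r^0}]\le P\,\|Z\|_{L_q(\nu)}.\tag{12}$$

The right side does not depend on $W$. Lemma 6.2 and (11) give $\mathcal R(\mathbb F)\le c_Ln\,\mathcal C_{\mathbb S}$.

**Lower bound for $\mathbb F$.** For $L=1$, duality gives $R_{\mathbb S}(\mathbb F)=\mathcal C_{\mathbb S}$. For $L\ge2$, let every column of $W^1$ equal $w$, where $\|w\|_p\le B^1$. For $l\ge2$, let every column of $W^l$ equal a vector $a^l\ge0$ with

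$$\|a^l\|_p=B^l,\qquad\langle a^l,\theta^{l-1}\rangle=B^l\|\theta^{l-1}\|_q.\tag{13}$$

The output is $g_w=(P/B^1)\,\mathbb E\,\phi(X(r^0\odot w))$. Since $\phi(t)-\phi(-t)=t$,

$$g_w-g_{-w}=(P/B^1)\,X(\theta^0\odot w).\tag{14}$$

Taking the supremum over $w$ gives $2\mathcal R(\mathbb F)=\mathcal R(\mathbb F-\mathbb F)\ge n\,\mathcal C_{\mathbb S}$.

**Upper bound for the loss.** Maurer (2016) proves that if each $\psi_i:\mathbb R^k\to\mathbb R$ is $\mu$-Lipschitz in the Euclidean norm, then

$$\mathbb E\sup_f\sum_i\sigma_i\psi_i(f(x_i))\le\sqrt2\,\mu\,\mathbb E\sup_f\sum_{i,c}\sigma_{ic}f_c(x_i),$$

where the $\sigma_{ic}$ are independent signs. The gradient of the loss is a difference of two probability vectors, so $\mu\le\sqrt2$. The right side is then at most $2k\mathcal R(\mathbb F)$.

**Lower bound for the loss.** Choose $s\in\{0,\pm1\}^k$ with $\sum_cs_c=0$ and at most one zero entry. For $g\in\mathbb F$, both $x\mapsto g(x)s$ and $x\mapsto-g(x)s$ are admissible networks. They have the same $\mathrm{lse}$, so their losses differ by $2s_{y_i}g(x_i)$. Therefore

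$$\mathcal R(\mathsf{loss}\circ f^L)\ge\mathcal R(a\odot\mathbb F),\qquad a_i=|s_{y_i}|.$$

For even $k$, the right side is $\mathcal R(\mathbb F)$. For odd $k$, average over the position of the zero. Convexity of $a\mapsto\mathcal R(a\odot\mathbb F)$ gives the lower bound $(1-1/k)\mathcal R(\mathbb F)\ge\frac23\mathcal R(\mathbb F)$. $\square$

### 6.2 PROOF OF THEOREM 3.2

Assume $\Gamma>0$, since otherwise all outputs vanish. Below, $C$ denotes constants that depend only on $\delta$.

The network is positively homogeneous in $x$. Apply Theorem 3.1 to the points $|a_i|x_i$, and use Khintchine's and Massart's inequalities as in (3). This gives

$$\mathcal R(a\odot\mathbb F)\le\Gamma\|a\|_2\quad\text{for all }a\in\mathbb R^n.\tag{15}$$

Bounding $\mathbb E_r|f^l_j|$ layer by layer with Hölder's inequality shows that $\mathbb F\subset[-\Lambda,\Lambda]^n\subset[-\Gamma,\Gamma]^n$.

Let $\mathbb F^k$ be the set of $n\times k$ matrices with columns in $\mathbb F$; it contains all network outputs. We write $f_i$ for a row and apply $\mathrm{lse}$ row by row. If class $c$ has $n_c$ examples, (15) shows that the term $-f_{i,y_i}$ of the loss contributes at most

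$$\Gamma\sum_c\sqrt{n_c}\le\Gamma\sqrt{kn}$$

to $\mathcal R$. It remains to bound $\mathcal R(\mathrm{lse}(\mathbb F^k))$.

Let $[\,\cdot\,]_\eta$ denote entrywise clipping to $[-\eta,\eta]$. For a fixed matrix $z$, which we call an anchor, put $\Phi_z(f)=\mathrm{lse}(z+[f-z]_\eta)$.

**Lemma 6.3.** *Let $\pi_{ic}=e^{z_{ic}-\mathrm{lse}(z_i)}$. For every $D\subset\{1,\dots,n\}$,*

$$\mathcal R(\mathbf 1_D\odot\Phi_z(\mathbb F^k))\le e^{2\eta}\Gamma\sum_c\Big(\sum_{i\in D}\pi_{ic}^2\Big)^{1/2}\le e^{2\eta}\Gamma\sqrt{k|D|}.$$

*Proof.* We have

$$\Phi_z(f)_i=\mathrm{lse}(z_i)+\log\sum_c\pi_{ic}\exp([f_{ic}-z_{ic}]_\eta).$$

The sum is at least $e^{-\eta}$, so contraction removes the logarithm at a cost $e^\eta$. Split the supremum over $c$. The $c$-th summand is an $e^\eta$-Lipschitz function of $\pi_{ic}f_{ic}$, so contraction and (15) give the first inequality. The second follows from Cauchy–Schwarz and $\sum_c\pi_{ic}^2\le1$. $\square$

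Taking $z=0$, $\eta=\Lambda$ and $D=\{1,\dots,n\}$ in the first inequality proves (5). For (4) we need anchors close to $f$. Allowing a small fraction of exceptional coordinates keeps the number of anchors independent of $n$. Put

$$\epsilon_j=2^{-j}\Gamma,\qquad\ell_j=(j+\log k)^{1/2+\delta}.$$

**Lemma 6.4.** *For each $j\ge1$ there is $N_j\subset\mathbb F$ with $\log|N_j|\le C4^j\ell_j^2$ and the following property. Every $g\in\mathbb F$ is within $\epsilon_j$ of some member of $N_j$ on all but at most $16^{-j}n/k$ coordinates.*

*Proof.* We use Theorem 4.4 of Rudelson & Vershynin (2006), in a weakened form of its restatement by Foster & Rakhlin (2019, Lemma 2). There is $c>0$, depending only on $\delta$, such that for $0<t<1$, every $G\subset[-1,1]^m$ has an $\ell_\infty$ cover of radius $t$ and log-cardinality at most

$$C\max(v,1)\log^{1+2\delta}(em/t).$$

Here $v$ is the largest number of coordinates on which $G$ realizes every sign pattern with margin $ct$ around some fixed vector. For a coordinate projection of $\mathbb F/\Gamma$, (15) gives $ctv\le\sqrt v$, so $v\le(ct)^{-2}$.

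Let $\alpha=16^{-j}/k$. Choose a maximal subset $N_j\subset\mathbb F$ whose members pairwise differ by more than $\epsilon_j$ on more than $\alpha n$ coordinates. It is finite because $\mathbb F$ is bounded, and maximality gives the approximation property. Let $H=\log|N_j|$; we may assume $H\ge1$.

Following Dudley's extraction argument (see Mendelson & Vershynin, 2003), draw $m=\lceil2H/\alpha\rceil$ coordinates independently and uniformly. A given pair fails to be separated on them with probability at most $e^{-\alpha m}\le|N_j|^{-2}$. So some draw separates all pairs by more than $\epsilon_j$. The covering bound with $t=2^{-j-1}$ gives

$$H\le C4^j(j+\log k+\log H)^{1+2\delta}.$$

For $H'=4^{-j}H$, this implies $H'\le C\ell_j^2+C\log^{1+2\delta}(1+H')$. Hence $H'\le C\ell_j^2$. $\square$

**Proof of (4).** For $f\in\mathbb F^k$, put $f^{(0)}=0$, and obtain $f^{(j)}$ by approximating each column in $N_j$. For every $j\ge0$, at most $16^{-j}n$ rows have $\|f_i-f^{(j)}_i\|_\infty>\epsilon_j$. In particular $f^{(j)}\to f$. Since $\epsilon_j+\epsilon_{j-1}=3\epsilon_j$, the sets

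$$D_j=\{i:\|f^{(j)}_i-f^{(j-1)}_i\|_\infty>3\epsilon_j\}$$

satisfy $|D_j|\le17\cdot16^{-j}n$, and they are eventually empty. As $f$ varies, the history $(f^{(0)},\dots,f^{(j)})$ takes at most $e^{H_j}$ values, where $H_j=Ck4^j\ell_j^2$.

Let $J\ge1$ be the least integer with $3\epsilon_J\le1$, and clip at level $\eta=3\epsilon_J$. Define anchors by $z^{(J)}=f^{(J)}$ and, for $j>J$,

$$z^{(j)}_i=\begin{cases}f^{(j)}_i&\text{if }i\in D_j,\\ z^{(j-1)}_i&\text{otherwise.}\end{cases}$$

The set $D_j$ and the anchors up to $z^{(j)}$ are determined by the history up to $j$.

The anchors stabilize at some $z$. If row $i$ was last set at step $j\ge J$, then $i\notin D_t$ for all $t>j$, so

$$\|f_i-z_i\|_\infty\le\sum_{t>j}3\epsilon_t=3\epsilon_j\le\eta.$$

Thus $\Phi_z(f)=\mathrm{lse}(f)$, and

$$\begin{aligned}\mathrm{lse}(f)-\mathrm{lse}(0)={}&\sum_{j=1}^J\big[\mathrm{lse}(f^{(j)})-\mathrm{lse}(f^{(j-1)})\big]+\big[\Phi_{z^{(J)}}(f)-\mathrm{lse}(z^{(J)})\big]\\&+\sum_{j>J}\mathbf 1_{D_j}\odot\big[\Phi_{z^{(j)}}(f)-\Phi_{z^{(j-1)}}(f)\big].\end{aligned}$$

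We bound $\mathcal R$ for each term, using that $\mathrm{lse}$ is 1-Lipschitz in $\ell_\infty$.

*Terms with $j\le J$.* Such a term takes at most $e^{H_j}$ values. Its squared Euclidean norm is at most $9\epsilon_j^2n+4\Gamma^2|D_j|\le C\epsilon_j^2n$. By Massart's lemma it contributes at most $C\Gamma\sqrt{kn}\,\ell_j$.

*The middle term.* Its entries lie in $[-\eta,\eta]$. Apply Lemma 6.3 for each fixed history, and then (6). The contribution is at most

$$e^2\Gamma\sqrt{kn}+\eta\sqrt{2nH_J}\le C\Gamma\sqrt{kn}\,\ell_J.$$

*Terms with $j>J$.* Each entry of $z+[f-z]_\eta$ lies between the corresponding entries of $z$ and $f$, so these terms have entries in $[-2\Gamma,2\Gamma]$. With $m_j=17\cdot16^{-j}n$, Lemma 6.3 and (6) bound the contribution by

$$2e^2\Gamma\sqrt{km_j}+2\Gamma\sqrt{2m_jH_j}\le C\Gamma\sqrt{kn}\,2^{-j}\ell_j.$$

Summing gives $\mathcal R(\mathrm{lse}(\mathbb F^k))\le C\Gamma\sqrt{kn}\,J\ell_J$. Since $J\le C\log(2+\Gamma)$ and $k\ge2$, this proves (4).

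**Proof of the lower bound.** Let every entry of $X$ equal the prescribed value $\|X\|_{\max}$. Use the nonnegative weights (13) in all layers, including the first. All preactivations are then nonnegative, and every output equals $\Lambda$. Rescaling the columns of $W^L$ produces any constant output in $\{0,\pm\Lambda\}^k$.

Let $m=\min(\lfloor k/2\rfloor,n)$. Split the sample into $m$ groups of size at least $n/(2m)$, and give group $t$ the label $2t$. On each pair of classes $(2t-1,2t)$ with $t\le m$, choose the outputs $(\Lambda,-\Lambda)$ or $(-\Lambda,\Lambda)$. Set all other outputs to zero. These $2^m$ choices have the same $\mathrm{lse}$, so Khintchine's inequality gives

$$R_{\mathbb S}(\mathsf{loss}\circ f^L)\ge\frac\Lambda n\sum_{t=1}^m\mathbb E\Big|\sum_{i:\,y_i=2t}\sigma_i\Big|\ge\frac\Lambda2\sqrt{\frac mn}\ge\frac\Lambda4\min\Big\{1,\sqrt{\frac kn}\Big\}.\qquad\square$$

### 6.3 PROOF OF COROLLARY 3.3

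(a) The function $Z$ in (12) does not depend on the hidden rates or on the $B^l$. So (12) holds with $P_0$ simultaneously over the union, and the upper bounds follow as before. For the lower bounds, use any one class with $P=P_0$.

(b) For every mask, take $T=\{0,\pm X_1,\dots,\pm X_d\}$, and start the mass recursion from $m^1_j=\|r^0\odot W^1_j\|_1$. Then $f^L_1(\cdot;W,r)\in m^L_1K_L(\operatorname{conv}T)$, and Hölder's inequality gives $\mathbb E\,m^L_1\le\Pi$. Since $\mathcal R(\operatorname{conv}T)=\mathbb E\|X^\top\sigma\|_\infty$, Lemma 6.1 proves the upper bound.

For the lower bound, let $\theta^0$ range over the standard basis vectors and take $P=\Pi$. By (14), or directly when $L=1$, the set $\mathbb F_\Pi-\mathbb F_\Pi$ contains every $\pm\Pi X_j$. Hence $2\mathcal R(\mathbb F_\Pi)\ge\Pi\,\mathbb E\|X^\top\sigma\|_\infty$. $\square$
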